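# Separable Proximal Algorithms with Hidden D-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proximal algorithm whose distance is not a D-function (Bregman distance) may still produce exactly the iterates of the proximal minimization algorithm with D-functions, applied to another objective. We determine when this happens for every smooth convex objective that is bounded below. The distances considered are smooth, separable, nondegenerate, and steep on the positive orthant of $\mathbb R^n$, and the proximal parameter is constant. The hidden D-function may depend on the objective, and we impose neither boundary conditions nor joint convexity on it. For $n\ge3$, the distances with this property are exactly the skew Jensen distances, which join a D-function $D_h$ to its reverse. For $n\ge4$, the new objective can always be chosen convex exactly when, in addition, the distance is $D_h$ itself or $D_h$ is jointly convex. Thus, Eggermont's implicit algorithm and the Jensen–Shannon proximal algorithm have hidden D-functions. For $n\ge 3$, the Hellinger and logarithmic-quadratic algorithms in general do not.

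**Key Words.** Proximal algorithms, D-functions, Jensen distances, $\varphi$-divergences, multiplicative algorithms, conservation laws.

## 1. Introduction

Consider the problem

$$\min F(x),\qquad \text{s.t. } x\ge0, \tag{1}$$

with $F:\mathbb R^n\to\mathbb R$ convex, and let $S=\{x\mid x>0\}$. Many methods for (1) choose a distance-like function $d$ and a parameter $c>0$, and iterate

$$x(t+1)=\arg\min_{x\in S}\{F(x)+(1/c)\,d(x,x(t))\}. \tag{2}$$

The proximal minimization algorithm with D-functions (PMD) of Censor and Zenios (Ref. 1) takes for $d$ a function

$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle. \tag{3}$$

Censor and Zenios distinguish their method from two contemporaries: the $\varphi$-divergence maps of Teboulle (Ref. 2) and the multiplicative algorithms of Eggermont (Ref. 3). They remark that the latter do not fall under the PMD scheme. This is true if one compares subproblems. However, different subproblems can define the same map $x(t)\mapsto x(t+1)$. We therefore ask: for which distances is (2) the PMD algorithm of *some* D-function and *some* objective?

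In this paper, we answer the question for smooth convex objectives bounded below, separable distances satisfying Assumptions B1–B3 below, and $n\ge3$. Such a representation exists for all these objectives if and only if $d$ is a skew Jensen distance,

$$J_{h,\alpha}(x,y)=\frac{(1-\alpha)h(x)+\alpha h(y)-h((1-\alpha)x+\alpha y)}{\alpha(1-\alpha)},\qquad 0\le\alpha\le1. \tag{4}$$

The endpoints are the limits $J_{h,1}(x,y)=D_h(x,y)$ and $J_{h,0}(x,y)=D_h(y,x)$. For $\alpha<1$ and $n\ge4$, the new objective can always be taken convex if and only if $D_h$ is jointly convex. This is Assumption A4 of Ref. 1, which the convergence proof there does not use.

The distances (4) go back to Burbea and Rao (Ref. 4); see also Zhang (Ref. 5). Gribonval and Nikolova (Ref. 6) characterize the proximal maps of a *given* D-function. It is also known that the Kullback–Leibler distance is essentially the only separable D-function that is a $\varphi$-divergence (Ref. 7). We show that the corresponding classes of algorithms share a whole one-parameter family. We know of no earlier result that excludes all D-functions and all objectives at once.

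Several algorithms have been rewritten in proximal form before. Byrne and Lee (Ref. 8) do this for alternating minimization, and Chrétien and Hero (Ref. 9) for the EM algorithm, with distances that need not be D-functions. Refs. 10–11 obtain mirror descent after a change of variables, which we do not allow. The endpoint $\alpha=0$ of our Proposition 3.1 can be assembled from the envelope formulas of Ref. 12 and the familiar rewriting of a Bregman gradient step as a proximal step.

Our negative results come from hyperbolic conservation laws. If $T$ is a PMD step for $D_f$, then $f$ is a convex extension, in the sense of Friedrichs and Lax (Ref. 13), of the system with flux $T$. The linear relations (15) below are known in that theory for smooth extensions; see Jenssen and Kogan (Ref. 14). We prove them under weaker smoothness, and then construct objectives for which they have no nonzero nonnegative solution on a suitable triple of indices.

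## 2. Distances and D-Representations

Throughout,

$$d(x,y)=\sum_{j=1}^n d_j(x_j,y_j), \tag{5}$$

where each $d_j(u,v)$ is smooth, i.e., $C^\infty$, on $(0,\infty)^2$ and satisfies the following.

**Assumption B1.** $d_j\ge0$ and $d_j(u,u)=0$.

**Assumption B2.** $\partial_u^2d_j>0$ and $\gamma_j:=-\partial_u\partial_vd_j>0$.

**Assumption B3.** For every $v$, $\partial_ud_j(u,v)\to-\infty$ as $u\to0$.

By Assumption B1, $\partial_ud_j(u,u)=0$. Hence,

$$\partial_ud_j(u,v)=-\int_u^v\gamma_j(u,s)\,ds, \tag{6}$$

and $\gamma_j$ determines $d_j$.

Let $\mathcal F$ be the class of smooth convex functions on $\mathbb R^n$ that are bounded below on $S$. We absorb $c$ into $F$. For $F\in\mathcal F$ and $y\in S$, the function $F+d(\cdot,y)$ is strictly convex and coercive, and Assumption B3 keeps its minimizer off the boundary. Denote this minimizer by $T_F(y)$ and the minimal value by $\Phi(y)$. Then $x=T_F(y)$ if and only if

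$$\nabla F(x)+\nabla_xd(x,y)=0. \tag{7}$$

By Assumption B2, $x$ determines $y$, and $T_F$ is a diffeomorphism of $S$ onto an open subset of $S$. With $G=\operatorname{diag}(\gamma_j(x_j,y_j))$,

$$T_F'(y)=[\nabla^2F(x)+\nabla^2_{xx}d(x,y)]^{-1}G,\qquad \nabla\Phi(y)=\nabla_yd(x,y). \tag{8}$$

**Definition 2.1.** Let $U\subseteq\mathbb R^n$ be open and $T:U\to\mathbb R^n$. Let $f$ be differentiable and strictly convex on an open convex set $Z\supseteq U\cup T(U)$, and let $\tilde F:Z\to(-\infty,\infty]$ be finite somewhere. The pair $(f,\tilde F)$ is a *D-representation* of $T$ if

$$T(y)\in\arg\min_{x\in Z}\{\tilde F(x)+D_f(x,y)\},\qquad\forall y\in U. \tag{9}$$

The representation is *convex* if $\tilde F$ is convex.

Infinite values of $\tilde F$ account for constraints, so every PMD step of Ref. 1 has a convex D-representation. We do not impose Assumptions A1–A4 of Ref. 1 on $f$. This strengthens the negative results. We do not claim those assumptions for the function constructed in Proposition 3.1.

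In (4), we take $h(x)=\sum_jh_j(x_j)$, with $h_j$ smooth on $(0,\infty)$ and $h_j''>0$. For $d=J_{h,\alpha}$, $0\le\alpha\le1$, and $m=(1-\alpha)x+\alpha y$,

$$\alpha\nabla_xd=\nabla h(x)-\nabla h(m),\qquad(1-\alpha)\nabla_yd=\nabla h(y)-\nabla h(m),\qquad G=\nabla^2h(m). \tag{10}$$

Put $M_j=1/h_j''$. The Hessian determinant of $d_j$ is a positive multiple of

$$M_j((1-\alpha)u+\alpha v)-(1-\alpha)M_j(u)-\alpha M_j(v),\qquad\text{if }0<\alpha<1, \tag{11a}$$

$$M_j(u)+M_j'(u)(v-u)-M_j(v),\qquad\text{if }\alpha=0. \tag{11b}$$

Thus, joint convexity of $d$, joint convexity of $D_h$, and concavity of all $M_j$ are equivalent, as in Refs. 4 and 15.

## 3. Analysis of D-Representations

Proposition 3.1 constructs a representation for Jensen distances. Propositions 3.2 and 3.3 derive linear relations that every representation must satisfy. Proposition 3.4 computes their coefficients for separable algorithms, and Proposition 3.5 turns them into an obstruction. The classification follows in Proposition 3.6.

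**Proposition 3.1.** Let $d=J_{h,\alpha}$ satisfy Assumptions B1–B3, and let $F\in\mathcal F$. Then,

$$f_0=h-(1-\alpha)\Phi,\qquad F_0=\alpha F+(1-\alpha)\Phi \tag{12}$$

form a D-representation of $T_F$ with $Z=S$. The functions $F_0$ and $F$ have the same infimum and the same minimizers in $S$. If $\alpha=1$ or $D_h$ is jointly convex, then $F_0$ is convex.

**Proof.** Let $x=T_F(y)$. By (8) and (10), $\nabla f_0(y)=\nabla h(m)$. Therefore,

$$\nabla^2f_0(y)=\alpha G+(1-\alpha)G[\nabla^2F(x)+\nabla_{xx}^2d(x,y)]^{-1}G,$$

which is positive definite. The function $f_0+F_0=h+\alpha F$ is strictly convex. By (7) and (10), its gradient at $x$ is $\nabla h(m)=\nabla f_0(y)$. Hence, $x$ is the unique minimizer in (9).

Next, we have

$$F(T_F(y))\le\Phi(y)\le F_0(y)\le F(y). \tag{13}$$

So the infima agree, and minimizers of $F$ minimize $F_0$. If $y$ minimizes $F_0$, the first inequality in (13) is an equality. Then $T_F(y)=y$, and $y$ minimizes $F$. Finally, if $d$ is jointly convex, then $\Phi$ is a partial minimum of a convex function and is convex. □

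We now drop all structure on $T$. Call a $C^1$ function $g$ on an open set $V$ a *convex extension* of a smooth map $R:V\to\mathbb R^n$ if $g$ is strictly convex on every ball in $V$ and $(\nabla^2g)R'$ is symmetric. Here, $\nabla^2g$ is the distributional Hessian, a measure with positive semidefinite values. Distributions will be multiplied only by smooth functions.

**Proposition 3.2.** Let $T$ be a smooth diffeomorphism of $U$ onto $T(U)$ with a D-representation $(f,\tilde F)$, and put $g=f+\tilde F$. Then, $f$ is a convex extension of $T$, $g$ is a convex extension of $T^{-1}$, and

$$\nabla g(T(y))=\nabla f(y),\qquad\forall y\in U. \tag{14}$$

**Proof.** The map $\sigma=\nabla f\circ T^{-1}$ is continuous and injective. By (9), $g$ is finite on $T(U)$ and

$$\langle\sigma(x),z-x\rangle\le g(z)-g(x)\le\langle\sigma(z),z-x\rangle,\qquad\forall x,z\in T(U).$$

Thus, $g$ is $C^1$ there with gradient $\sigma$, and it is strictly convex on balls. The gradient of $g\circ T$ is $T'^{\,\top}\nabla f$, so its distributional Hessian is

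$$T'^{\,\top}\nabla^2f+\sum_i(\partial_if)\nabla^2T_i.$$

This matrix and its second term are symmetric; hence, so is the first term. The same argument applies to $f\circ T^{-1}$. □

**Proposition 3.3.** Let $g$ be a convex extension of $R$, and put $H=\nabla^2g$. Suppose that $R'$ has distinct real eigenvalues $\mu_1,\dots,\mu_n$, with smooth eigenvector fields $r_1,\dots,r_n$. Write

$$R''(r_i,r_j)=\sum_kt^k_{ij}r_k,\qquad\beta_i=H(r_i,r_i).$$

Then, $H(r_i,r_j)=0$ for $i\ne j$, and each $\beta_i$ is a nonnegative measure that vanishes on no nonempty open set. For distinct $i,j,k$,

$$(\mu_j-\mu_k)t^i_{jk}\beta_i+(\mu_k-\mu_i)t^j_{ki}\beta_j+(\mu_i-\mu_j)t^k_{ij}\beta_k=0. \tag{15}$$

**Proof.** We have $H(R'a,b)=H(a,R'b)$ for all vectors $a,b$. This gives $(\mu_i-\mu_j)H(r_i,r_j)=0$. Convexity gives $\beta_i\ge0$. If $\beta_i=0$ on an open set, then $Hr_i=0$ there. In coordinates that straighten $r_i$, we see that the continuous map $\nabla g$ is constant along the integral curves of $r_i$. This contradicts strict convexity.

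Let $C$ be the symmetric tensor of distributional third derivatives of $g$. Differentiating the symmetry identity in a constant direction $w$, we get

$$C(R'a,b,w)+H(R''(a,w),b)=C(a,R'b,w)+H(a,R''(b,w)).$$

By multilinearity, we may substitute the smooth fields $r_i,r_j,r_k$ for $a,b,w$. This yields

$$(\mu_i-\mu_j)C(r_i,r_j,r_k)=t^i_{jk}\beta_i-t^j_{ki}\beta_j.$$

Multiply by $\mu_k$ and sum over the cyclic permutations of $(i,j,k)$. The left-hand sides cancel, leaving (15). □

Consider next a map $R$ defined implicitly by

$$\eta_l(x_l,R_l(x))=\partial_lE(x),\qquad l=1,\dots,n, \tag{16}$$

where $E$ and $\eta_l(u,v)$ are smooth and $\gamma_l:=\partial_v\eta_l>0$. By (7), $T_F^{-1}$ is such a map, with $E=F$, $\eta_l=-\partial_ud_l$, and the same $\gamma_l$ as before. Functions of $(u,v)$ are evaluated at $(x_l,R_l(x))$. Differentiating (16) gives

$$GR'=\nabla^2E-\operatorname{diag}(\partial_u\eta_l),\qquad G=\operatorname{diag}(\gamma_l). \tag{17}$$

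Hence, $R'$ has real eigenvalues $\mu_i$ and eigenvectors $r_i=G^{-1/2}o_i$, where $o_1,\dots,o_n$ are orthonormal. At a given point, we can prescribe the $\mu_i$ and the $o_i$ arbitrarily by choosing $\nabla^2E$.

For a triple of distinct indices $i,j,k$, put $\pi_l=(r_i)_l(r_j)_l(r_k)_l$ and

$$(p,q)=\sum_l\pi_l\nabla\gamma_l\in\mathbb R^2,\qquad P=E'''(r_i,r_j,r_k)-\sum_l\pi_l\,\partial_u^2\eta_l. \tag{18}$$

These quantities do not depend on the order of the triple.

**Proposition 3.4.** Let $n\ge3$. For every triple,

$$t^k_{ij}=P-(\mu_i+\mu_j)p-\mu_i\mu_jq. \tag{19}$$

Moreover, let $w$ lie in the span of $\nabla\gamma_1$ and $\nabla\gamma_2$ at a given point. There are orthonormal bases depending on a parameter $\tau$, with $o_i=e_i$ for $i>3$, for which the triple $(1,2,3)$ has $(p,q)=\tau w+O(\tau^2)$.

**Proof.** The second derivative of (16), evaluated on $(r_i,r_j)$, reads

$$[\partial_u^2\eta_l+(\mu_i+\mu_j)\partial_u\gamma_l+\mu_i\mu_j\partial_v\gamma_l](r_i)_l(r_j)_l+\gamma_lR_l''(r_i,r_j)=E'''(r_i,r_j,e_l).$$

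Multiply by $(r_k)_l$ and sum over $l$. Since the $r_i$ are $G$-orthonormal, we obtain (19).

Write $2w=A\gamma_1^{-3/2}\nabla\gamma_1+B\gamma_2^{-3/2}\nabla\gamma_2$, and put $\zeta=Ae_1-Be_2$. Apply the rotation $\exp[\tau(\zeta e_3^\top-e_3\zeta^\top)]$ to the vectors $(e_1+e_2)/\sqrt2$, $(e_1-e_2)/\sqrt2$, $e_3$, and call the results $o_1,o_2,o_3$. Up to $O(\tau^2)$, the product $(o_1)_l(o_2)_l(o_3)_l$ equals $\tau A/2$ for $l=1$, $\tau B/2$ for $l=2$, and zero otherwise. Now use (18). □

**Proposition 3.5.** Let $n\ge3$. Let $x^0,y^0$ be such that $\nabla\gamma_1(x_1^0,y_1^0)$ and $\nabla\gamma_2(x_2^0,y_2^0)$ are linearly independent, and let $\mu_1<\dots<\mu_n$. The derivatives of $E$ at $x^0$ up to order three can be prescribed so that (16) has a local solution $R$ with $R(x^0)=y^0$, the eigenvalues of $R'(x^0)$ are the $\mu_i$, and $R$ has no convex extension on any neighborhood of $x^0$.

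**Proof.** Choose $\nabla E(x^0)$ so that (16) holds with $R(x^0)=y^0$, and apply the implicit function theorem. The inequalities

$$p+\mu_3q<0<p+\mu_1q \tag{20}$$

define an open cone containing $(\mu_2,-1)$. By Proposition 3.4, some orthonormal basis satisfies (20) for the triple $(1,2,3)$. Choose $\nabla^2E(x^0)$ to realize this basis and the given eigenvalues. By (19),

$$t^1_{23}-t^2_{31}=(\mu_1-\mu_2)(p+\mu_3q)>0,\qquad t^3_{12}-t^2_{31}=(\mu_3-\mu_2)(p+\mu_1q)>0.$$

The third derivative of $E$ lets us give $P$ any value, and changing $P$ shifts all three coefficients equally. Choose it so that

$$t^2_{31}<0<\min\{t^1_{23},t^3_{12}\}.$$

Then all three coefficients in (15) are negative at $x^0$, and hence near $x^0$. A convex extension would have $\beta_1=\beta_2=\beta_3=0$ there, contrary to Proposition 3.3. □

We can now prove the main result.

**Proposition 3.6.** Let $d$ be of the form (5) and satisfy Assumptions B1–B3.

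(a) Let $n\ge3$. Then, $T_F$ has a D-representation for every $F\in\mathcal F$ if and only if $d=J_{h,\alpha}$ for some $h$ and some $\alpha\in[0,1]$. For any other $d$, there are a strictly convex quartic polynomial $F$ and a point $y^0\in S$ such that $T_F$ has no D-representation on any neighborhood of $y^0$.

(b) Let $n\ge4$. Then, $T_F$ has a convex D-representation for every $F\in\mathcal F$ if and only if $d=J_{h,\alpha}$, where $\alpha=1$ or $D_h$ is jointly convex. The same holds for $n=3$ if $d$ is assumed jointly convex.

**Proof.** Sufficiency is Proposition 3.1. Step 1 completes (a), which also settles (b) for jointly convex $d$. Steps 2 and 3 complete (b). They construct an objective whose representation is essentially unique on a suitable set and is not convex.

*Step 1.* Suppose that, for some $j\ne k$, a value of $\nabla\gamma_j$ and a value of $\nabla\gamma_k$ are linearly independent. Relabel the coordinates and apply Proposition 3.5 to $\eta_l=-\partial_ud_l$. By (17), the prescribed Hessian is positive definite if $\mu_1$ is large. Add $N\|x-x^0\|^4$ to the prescribed cubic Taylor polynomial. For large $N$, the result is a strictly convex quartic $F\in\mathcal F$. By Proposition 3.2, $T_F$ has no D-representation near $y^0$.

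Suppose now that there are no such independent values. By (6) and Assumption B3, no $\gamma_j$ is constant. Fix a nonzero value $(a,b)$ of $\nabla\gamma_1$. All values of $\nabla\gamma_j$, $j\ge2$, are multiples of $(a,b)$. Comparison with a nonzero value of $\nabla\gamma_2$ gives the same for $j=1$. Therefore,

$$\gamma_j(u,v)=k_j(au+bv),$$

with $k_j$ smooth and positive on the range of $au+bv$.

If $ab<0$, this range is $\mathbb R$. Then (6) stays bounded as $u\to0$, contrary to Assumption B3. We may thus rescale so that $(a,b)=(1-\alpha,\alpha)$ with $\alpha\in[0,1]$. Take $h_j''=k_j$. Both $d$ and $J_{h,\alpha}$ vanish to first order on the diagonal, and by (10) they have the same mixed derivatives. Hence, they coincide.

*Step 2.* Let $n\ge4$ and $d=J_{h,\alpha}$, where $\alpha<1$ and $D_h$ is not jointly convex. After relabeling, $M_1''(u_0)>0$ for some $u_0$. Choose $v_0\ne u_0$ so close to $u_0$ that (11) is negative at $(u_0,v_0)$. By the implicit function theorem at $(u_0,u_0)$, we may also require that

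$$\partial_ud_1(u,v)=\partial_ud_1(u_0,v_0)-\varepsilon(u-u_0) \tag{21}$$

have a solution $v$ for all $u$ between $u_0$ and $v_0$ and all $\varepsilon\in(0,1]$. Since the Hessian determinant of $d_1$ is negative at $(u_0,v_0)$, we can fix such an $\varepsilon$ with

$$\alpha\varepsilon+(1-\alpha)\left[\partial_v^2d_1-\frac{\gamma_1^2}{\partial_u^2d_1+\varepsilon}\right]<0\qquad\text{at }(u_0,v_0). \tag{22}$$

Since $\gamma_2$ is not constant, there is $s=(s_2,\dots,s_n)>0$ with $h_2'''(s_2)\ne0$. Put $x^0=(u_0,s)$ and $y^0=(v_0,s)$, and let $\Sigma$ be the segment joining them. Writing $x=(x_1,s+\xi)$, define

$$F(x)=-\partial_ud_1(u_0,v_0)\,x_1+\frac\varepsilon2(x_1-u_0)^2+\frac12\langle L\xi,\xi\rangle+\frac\kappa2\chi(x)\,x_1\langle K\xi,\xi\rangle. \tag{23}$$

Here, $\chi$ is smooth, compactly supported, and equal to $1$ near $\Sigma$. The symmetric matrices $L\succ0$ and $K$ are chosen below. For small $\kappa$, we have $F\in\mathcal F$. By (7) and (21), $T_F(y^0)=x^0$ and $\Sigma\subseteq T_F(S)$.

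Let $R=T_F^{-1}$. On $\Sigma$, we have $R_l=s_l$ for $l\ge2$, and $R'$ is block diagonal, with blocks of sizes $1$ and $n-1$. The first block $\mu_1$ does not depend on $L,K,\kappa$. For $\kappa=0$, the second block is constant on $\Sigma$.

Choose $L$ so that the second block has large distinct eigenvalues, all exceeding $\max_\Sigma\mu_1$, and so that the triple $(2,3,4)$ has $(p,q)\ne0$. This is possible by Proposition 3.4, applied to the coordinates $2,3,4$, because $\nabla\gamma_2(s_2,s_2)\ne0$. Regarding $r_2,\dots,r_n$ as a basis of $\mathbb R^{n-1}$, choose $K$ with $\langle Kr_j,r_k\rangle=1$ for $j,k\ge2$. Now fix a small $\kappa\ne0$. Along $\Sigma$, the eigenvalues remain distinct, and both $(p,q)$ and the numbers $\langle Kr_j,r_k\rangle$ remain nonzero.

At a point of $\Sigma$, regard (15) as a linear system for real unknowns $\beta_1,\dots,\beta_n$. For a triple $(1,2,k)$, all $\pi_l$ vanish, since $r_1$ is a multiple of $e_1$ while $r_2,r_k$ have first component zero. By (19), its three coefficients $t$ all equal

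$$F'''(r_1,r_2,r_k)=\kappa\,(r_1)_1\langle Kr_2,r_k\rangle\ne0.$$

So (15) says that the points $(\mu_i,\beta_i)$, $i=1,2,k$, are collinear. It follows that $\beta_i=A+B\mu_i$ for all $i$, with some $A,B$. Substituting this and (19) into (15) for the triple $(2,3,4)$ gives

$$(\mu_2-\mu_3)(\mu_3-\mu_4)(\mu_4-\mu_2)(Bp-Aq)=0.$$

Since $(p,q)\ne0$, the system has a solution space of dimension at most one. By semicontinuity of rank, this persists on a convex open neighborhood $W\subseteq T_F(S)$ of $\Sigma$ on which the eigenvalues are distinct.

*Step 3.* Let $(f,\tilde F)$ be any D-representation of $T_F$. Put $g=f+\tilde F$ and $g_0=h+\alpha F$. By Propositions 3.1 and 3.2, both are convex extensions of $R$. The smooth positive vector $\beta^0$ associated with $g_0$ spans the solution space of (15) at every point of $W$. The system therefore has constant rank. Multiplying it by its smooth pseudoinverse shows that the measures associated with $g$ satisfy $\beta=\rho\beta^0$ for a scalar measure $\rho$. By Proposition 3.3,

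$$\nabla^2g=\rho\,\nabla^2g_0\qquad\text{on }W.$$

Symmetry of third derivatives gives $(\partial_k\rho)\,\partial_i\partial_jg_0=(\partial_j\rho)\,\partial_i\partial_kg_0$ for all $i,j,k$. Since the columns of $\nabla^2g_0$ are linearly independent, $\nabla\rho=0$. Thus, $\rho$ is a positive constant, and $g-\rho g_0$ is affine on $W$.

Since $T_F(y^0)=x^0\in W$, (14) shows that $f-\rho f_0$ is affine near $y^0$. As $y^0\in W$ too, $\tilde F-\rho F_0$ is affine near $y^0$. By (8), (12), and (23), $\partial_1^2F_0(y^0)$ is the negative number in (22). Hence, $\tilde F$ is not convex. □

A convex representation lets one transfer the usual PMD estimates. Suppose that $D_h$ is jointly convex, and let $x(t+1)=T_F(x(t))$ for $d=J_{h,\alpha}$. The argument of Chen and Teboulle (Ref. 16), which here uses only convexity and the three-point identity, gives

$$F_0(x(t+1))-F_0(z)\le D_{f_0}(z,x(t))-D_{f_0}(z,x(t+1)),\qquad\forall z\in S.$$

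Taking $z=x(t)$ shows that $F_0(x(t))$ is nonincreasing. Summing, and using (13) and $D_{f_0}\le D_h$, we obtain $F(x(t+1))-F(z)\le D_h(z,x(0))/t$ for $t\ge1$.

## 4. Divergence Case, Multiplicative Case, and the EM Algorithm

The distances of Ref. 2 are $d_j(u,v)=v\varphi(u/v)$. They satisfy Assumptions B1–B3 when $\varphi$ is smooth on $(0,\infty)$, $\varphi''>0$, $\varphi(1)=\varphi'(1)=0$, and $\varphi'(0+)=-\infty$.

**Proposition 4.1.** For such $\varphi$ and $n\ge3$, $T_F$ has a D-representation for every $F\in\mathcal F$ if and only if

$$\varphi''(s)=\frac{C}{s[(1-\alpha)s+\alpha]},\qquad\text{for some }C>0,\ \alpha\in[0,1]. \tag{24}$$

In that case, the representation (12) is convex.

**Proof.** The function $\gamma_j=(u/v^2)\varphi''(u/v)$ is homogeneous of degree $-1$. It has the form $h_j''((1-\alpha)u+\alpha v)$ exactly when (24) holds, and then $h_j''(s)=C/s$. So $M_j$ is linear, and Propositions 3.1 and 3.6 apply. □

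In (24), $\alpha=1$ gives the entropy PMD algorithm, and $\alpha=1/2$ gives the Jensen–Shannon distance. For $\alpha=0$ and $C=1$, (7) is Eggermont's implicit algorithm with a fixed step length,

$$x_j(t+1)=x_j(t)\big/[1+\partial_jF(x(t+1))].$$

It is therefore the PMD iteration for the convex objective $\Phi$ and the function $f_0(x)=\sum_jx_j\log x_j-\Phi(x)$.

The Hellinger distance, with $\varphi''$ proportional to $s^{-3/2}$, fails (24). So does the symmetrized Kullback–Leibler distance, although each of its two summands satisfies (24). For the logarithmic-quadratic distance of Ref. 17, $\gamma_j$ is a nonconstant function of $v/u$, so it is not a Jensen distance. For $n\ge3$, each of these three algorithms has no D-representation for some convex quartic objective.

Explicit multiplicative algorithms, of the kind also studied in Ref. 3, iterate

$$T_j(x)=x_j\,\nu(\partial_jF(x)). \tag{25}$$

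Let $\nu$ be smooth and positive, with $\nu'<0$, on an open interval containing $0$. Normalize it by $\nu(0)=1$ and $\nu'(0)=-1$.

**Proposition 4.2.** (a) Let $n\ge3$. Suppose that $\nu$ is neither $1-s$ nor $1-(1-e^{-\theta s})/\theta$ with $\theta\ne0$. Then, there are a strictly convex quartic $F$ and a point $x^0\in S$ such that (25) is defined near $x^0$, $T'(x^0)$ has positive eigenvalues, and $T$ has no D-representation on any neighborhood of $x^0$.

(b) Let $\nu(s)=1-s$. Let $F$ be smooth and convex on $S$, and assume the step length condition

$$\nabla^2F(y)\prec\operatorname{diag}\big((1-\partial_jF(y))/y_j\big),\qquad\forall y\in S. \tag{26}$$

Then, $T$ has a convex D-representation with $f(x)=\sum_j(x_j\log x_j-x_j)$.

**Proof.** (a) Put $\psi=-\nu^{-1}$. Then $R=T$ solves (16) with $E=-F$ and $\eta_l(u,v)=\psi(v/u)$. Thus,

$$1/\gamma_l=u\,k(v/u),\qquad k=1/\psi'.$$

The gradient of $1/\gamma_l$ is the nonzero vector $(k-zk',k')$, evaluated at $z=v/u$. If its direction were a constant $(a,b)$, then $(a+bz)/k(z)$ would be a nonzero constant, so $k$ would be affine. Since $k(\nu)=-\nu'$, we would have $-\nu'=1+\theta(\nu-1)$. The solutions of this equation are the excluded functions.

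Hence, Proposition 3.5 applies at some $x^0,y^0$. Choose $0<\mu_1<\dots<\mu_n<\min_l y_l^0/x_l^0$. By (17),

$$\nabla^2F(x^0)=G\,[\operatorname{diag}(y_l^0/x_l^0)-T'(x^0)]\succ0.$$

Complete $F$ to a convex quartic as in Step 1 above, and use Proposition 3.2.

(b) By (26), $T(S)\subseteq S$. Put $\Gamma(w)=\sum_je^{w_j}-F(e^w)$ on $\mathbb R^n$, with $y=e^w$ taken componentwise and $Y=\operatorname{diag}(y)$. Then $\nabla\Gamma(w)=T(y)$ and

$$0\prec\nabla^2\Gamma(w)=\operatorname{diag}(T(y))-Y\nabla^2F(y)Y\preceq\operatorname{diag}(T(y)).$$

The gradient of a finite, differentiable, strictly convex function on $\mathbb R^n$ is a bijection onto the interior of the domain of its conjugate, and its inverse is the gradient of the conjugate (Ref. 18, Theorem 26.5). Thus, $T(S)$ is convex, and $g=\Gamma^*$ satisfies $\nabla g(T(y))=\nabla f(y)$ and $\nabla^2g\succeq\nabla^2f$ on $T(S)$. Take $\tilde F=g-f$ on $T(S)$ and $\tilde F=\infty$ elsewhere. □

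In particular, the explicit rule $\nu(s)=1/(1+s)$ falls under (a), although its implicit version is a PMD iteration.

For the EM algorithm of emission tomography, the hidden objective can be written down directly. This is a rearrangement of the alternating minimization of Csiszár and Tusnády (Ref. 19); see Ref. 20 for the connection with entropic transport. Let $a_{ij}>0$, $\sum_ia_{ij}=1$, and $b_i>0$, and put

$$\tilde F(x)=\min\Big\{\sum_{i,j}z_{ij}\log\frac{z_{ij}}{a_{ij}x_j}\ \Big|\ z\ge0,\ \sum_jz_{ij}=b_i,\ \sum_iz_{ij}=x_j\Big\},$$

with value $\infty$ if the constraints are inconsistent. This function is convex, since the minimand is jointly convex in $(z,x)$. Adding the entropy D-function $D_f(x,y)$ replaces $x_j$ by $y_j$ in the logarithm, up to terms independent of $(z,x)$. The minimum over $(z,x)$ is then attained at $z_{ij}=b_ia_{ij}y_j/\sum_la_{il}y_l$, whose column sums are the EM update of $y$. So the EM algorithm is the entropy PMD iteration for $\tilde F$ with $c=1$.

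Three cases remain open: the classification for $n=2$, where (15) is empty; the necessity of joint convexity in Proposition 3.6(b) for $n=3$; and the classification of nonseparable distances.
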